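\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ls}{\lesssim}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\AL}{\mathtt{AL}}
\newcommand{\SB}{\mathtt{SB}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Edgeworth Expansions without Asymptotic Linearity for Density-Weighted Average Derivative Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

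\begin{abstract}
Kernel estimators of density-weighted average derivatives are asymptotically normal whenever their bias is negligible and the bandwidth satisfies $n^2h^d\to\infty$. The available Edgeworth expansions have one term and need the much stronger condition $nh^{d+2}\to\infty$, under which the estimator is asymptotically linear. This paper proves Edgeworth expansions of every order permitted by the moments of the outcome, for standardized and studentized estimators, on the whole range $n^2h^d\to\infty$. Continuous and discrete outcomes are both covered. Slightly more than three moments suffice for a one-term expansion, and slightly more than four for a two-term expansion. The latter identifies a kurtosis term in the coverage error of two-sided small bandwidth confidence intervals. This term is not monotone in the bandwidth and can exceed the usual skewness correction.
\end{abstract}

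\section{Introduction}

The density-weighted average derivative (DWAD) is a standard test case for two-step semiparametric inference. Its kernel estimator, due to \citet{PSS}, is a second-order U-statistic that depends on a bandwidth $h$. With $n$ observations and $d$ covariates, the linear part of this U-statistic dominates when $nh^{d+2}\to\infty$. In that regime \citet{Rob} proved Berry--Esseen bounds, and \citet{NR00,NR01} proved Edgeworth expansions.

\citet{CCJ} showed that asymptotic normality persists as long as $n^2h^d\to\infty$, even if the quadratic part dominates, and they gave standard errors that are valid on this larger range. This theory is known as \emph{small bandwidth} asymptotics. \citet[henceforth CFJM]{CFJM} proved that these standard errors remove a term of order $1/(nh^{d+2})$ from the Edgeworth expansion. For a kernel of order $P$, their expansions have error
\begin{equation}\label{eq:rn}
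o(r_n),\qquad r_n:=\sqrt n h^P+\frac1{nh^{d+2}}+\frac1{\sqrt n},
\end{equation}
and they assume $nh^{d+2}/\log^9n\to\infty$. They leave open the case without asymptotic linearity, which is the case for which the small bandwidth standard errors were designed. Their result also bounds the two-sided coverage error by $o(r_n)$ without determining its size.

This paper addresses both questions. Theorem \ref{thm:main} gives expansions of arbitrary order for every bandwidth sequence with $h\to0$, $n^2h^d\to\infty$, and bounded standardized bias. Theorems \ref{thm:stand} and \ref{thm:stud} evaluate the leading terms. Apart from bias, the two-sided coverage error is of order at most
\[
\frac1n+\frac1{n^2h^d}+\frac{h^d}{(1+nh^{d+2})^2},
\]
and we find its leading constant whenever this quantity is of larger order than $1/n$. Under asymptotic linearity, the error $o(r_n)$ becomes $O(r_n^2)$, and the number of moments used for studentization falls from six to any number above four. Our assumptions are not nested with those of CFJM. In particular, we replace Cram\'er's condition by a stronger primitive condition, which holds for all continuous joint densities and for nondegenerate binary outcomes. Section \ref{sec:setup} gives the full comparison.

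CFJM and \citet{NR00,NR01} are the nearest precedents. For U-statistics with $n$-varying kernels and no dominant Hoeffding component, \citet{DP} and \citet{IK} bound the error of the Gaussian approximation but do not correct it. \citet{FL} and \citet{GG} obtain low-order expansions for kernel specification tests, which are degenerate under the null hypothesis. Expansions of arbitrary order are known for functionals of Gaussian processes \citep{TY,MPS,Man}; those results rely on the Gaussian structure.

Two established ideas enter our proofs. The first is to control cumulants of growing order by means of diagrams \citep{SS,DJS,ST}. The second is to split a smooth component off the data and integrate by parts \citep{BC}. Our contribution is a diagram bound that is uniform in the bandwidth and needs finitely many moments, together with a characteristic function estimate for the studentized statistic that holds whichever Hoeffding component dominates.

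Section \ref{sec:setup} states the assumptions, Section \ref{sec:first} recalls the first-order theory, Section \ref{sec:higher} contains the results, and Section \ref{sec:concl} concludes. Appendix \ref{app:generic} proves a generic expansion, Appendices \ref{app:main} and \ref{app:explicit} apply it, and Appendix \ref{app:aux} contains an auxiliary lemma.

\section{Setup and Assumptions}\label{sec:setup}

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent copies of $Z=(Y,X)\in\R\times\R^d$, where $X$ has density $f$. Fix a nonzero $\mathsf v\in\R^d$ and write $\dot a:=\mathsf v'\nabla a$ for the derivative of a function $a$ in the direction $\mathsf v$. The parameter is
\[
\theta:=-2\E[Y\dot f(X)].
\]
Under the usual boundary conditions it equals $\E[f(X)\dot g(X)]$, where $g(X):=\E[Y|X]$. Its estimator is
\[
\widehat\theta:=\binom n2^{-1}\sum_{i<j}u_{ij},\qquad u_{ij}:=u(Z_i,Z_j):=-h^{-d-1}\dot K\Big(\frac{X_i-X_j}h\Big)(Y_i-Y_j).
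\]
Put $e_j(x):=\E[Y^j|X=x]f(x)$, $\mu_j(X):=\E[(Y-g(X))^j|X]$, and $\psi(Z):=2[\dot e_1(X)-Y\dot f(X)-\theta]$.

\begin{assumption}\label{A:dgp}
For some real $p\ge3$:
\begin{enumerate}
\item[(a)] $\E[|Y|^p]<\infty$, and $\E[|Y|^p|X]f(X)$ is bounded;
\item[(b)] $f$ and $e_1$ are bounded and twice differentiable with bounded first and second derivatives, and $e_2$ is Lipschitz; and
\item[(c)] $\sigma^2:=\V[\psi(Z)]>0$ and $\E[\mu_2(X)f(X)]>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A:kernel}
$K$ is even and differentiable, $\int K=1$, $\int\dot K^2>0$, and the function $(1+\|u\|)^m(|K(u)|+\|\nabla K(u)\|)$ is bounded for every $m$.
\end{assumption}

\begin{assumption}\label{A:smooth}
There are an open ball $\mathcal B\subset\R^d$, $y_0\in\R$, and $c_0>0$ for which one of the following holds:
\begin{enumerate}
\item[(i)] the law of $Z$ is at least $c_0$ times Lebesgue measure on $(y_0-c_0,y_0+c_0)\times\mathcal B$, and $\dot f$ is not identically zero on $\mathcal B$; or
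\item[(ii)] $\P[Y=y_0|X=x]f(x)\ge c_0$ and $\mu_2(x)\ge c_0$ on $\mathcal B$, $\psi(y_0,\cdot)$ is not constant on $\mathcal B$, and $K$ is a Schwartz function.
\end{enumerate}
\end{assumption}

Assumption \ref{A:smooth} is easy to check. The function $\dot f$ is continuous, is not constant, and vanishes where $f$ does. Hence it is nonconstant on some ball on which $f>0$. It follows that (i) holds whenever $Z$ has a continuous density. Since $\psi(1,x)-\psi(0,x)=-2\dot f(x)$, it also follows that (ii) holds whenever $Y\in\{0,1\}$, $0<g<1$, and $K$ is, for instance, a Gaussian-based kernel of any order.

The conditions of CFJM imply Assumption \ref{A:dgp} with $p=3$, and for studentization they add $\E[Y^6]<\infty$. We use fewer moments, but we bound the conditional moment in (a) at an order $p>3$. CFJM allow kernels with polynomial tails, which we exclude, and they impose Cram\'er's condition on $\psi(Z)$ in place of Assumption \ref{A:smooth}.

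\section{First-Order Distribution Theory}\label{sec:first}

Throughout, $n\to\infty$ and $h\to0$. We write $a\ls b$ for $a=O(b)$, and $a\asymp b$ if $a\ls b\ls a$. The standard normal distribution function and density are $\Phi$ and $\phi$.

\subsection{Distributional Approximation}

The Hoeffding decomposition is
\[
\widehat\theta=\E[u_{12}]+\frac1n\sum_i\ell_i+\binom n2^{-1}\sum_{i<j}q_{ij},
\]
where $\ell_i=\ell(Z_i):=2(\E[u_{ij}|Z_i]-\E[u_{12}])$ and $q_{ij}=q(Z_i,Z_j):=u_{ij}-(\ell_i+\ell_j)/2-\E[u_{12}]$. A change of variables and dominated convergence give, as in \citet{CCJ},
\[
\E[\ell_1^2]\to\sigma^2,\qquad h^{d+2}\E[q_{12}^2]\to\delta^2:=2\E[\mu_2(X)f(X)]\int\dot K^2.
\]
Thus the variance of $\widehat\theta$, and the share of it that is due to the quadratic part, satisfy
\begin{equation}\label{eq:omega}
\omega^2:=\V[\widehat\theta]\asymp\frac1n+\frac1{n^2h^{d+2}},\qquad
\lambda:=\binom n2^{-1}\frac{\E[q_{12}^2]}{\omega^2}\asymp\frac1{1+nh^{d+2}}.
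\end{equation}
Asymptotic linearity corresponds to $\lambda\to0$. Define
\[
S:=(\widehat\theta-\theta)/\omega,\qquad\bb:=\E[S].
\]
If $K$ has order $P$ and $f$ has bounded derivatives of order $P+1$, then $\E[\widehat\theta]-\theta=O(h^P)$, so that
\begin{equation}\label{eq:bias}
\bb^2\ls h^{2P}\min(n,n^2h^{d+2}).
\end{equation}
The small bandwidth approximation says that $S$ is asymptotically standard normal if $\bb\to0$ and $n^2h^d\to\infty$.

\subsection{Variance Estimation}

Let $\widehat L_i:=2[(n-1)^{-1}\sum_{j\ne i}u_{ij}-\widehat\theta]$. The variance estimators of \citet{PSS} and \citet{CCJ} are, respectively,
\[
\widehat V_\AL:=n^{-2}\sum_i\widehat L_i^2,\qquad\widehat V_\SB:=\widehat V_\AL-\binom n2^{-2}\sum_{i<j}u_{ij}^2.
\]
The first counts the quadratic part twice. Indeed, \eqref{eq:Vrep} below gives
\begin{equation}\label{eq:EV}
\E[\widehat V_\AL]/\omega^2=1+\lambda+O(n^{-1}),\qquad\E[\widehat V_\SB]/\omega^2=1+O(n^{-1}).
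\end{equation}

\section{Higher-Order Distribution Theory}\label{sec:higher}

Let $\widehat\vartheta^2$ be $\widehat V_\AL$, $\widehat V_\SB$, or a non-random number of exact order $\omega^2$. Put
\[
V:=\widehat\vartheta^2/\omega^2,\qquad\mm:=\E[V],\qquad F(x):=\P\big[(\widehat\theta-\theta)/\widehat\vartheta\le x\big],
\]
where the ratio may be defined arbitrarily if $V\le0$. The errors are measured by
\[
N:=\min(n,n^2h^d),\qquad\rho:=\frac1N+\lambda^2h^d,\qquad\eta:=\Big(\frac1N+\lambda h^d\Big)^{1/2}.
\]
Because $\lambda h^d\ls\min(h^d,1/(nh^2))\le n^{-d/(d+2)}$, we have
\begin{equation}\label{eq:rates}
\lambda\eta^2\le\rho\le\eta^2\ls N^{-1/3}.
\end{equation}

Let $\kappa_{jk}$ be the joint cumulant of $j$ copies of $S$ and $k$ copies of $V$; it is finite if $j+2k\le p$. For integers $w\ge1$ and $R\ge3$, define
\begin{gather*}
\mathcal A_w:=\sum_{j+2k=w+2}\frac{\kappa_{jk}}{j!\,k!}\partial_s^j\partial_v^k,\\
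G_R(x):=\Big[1+\sum_{m\ge1}\frac1{m!}\sum_{w_1+\dots+w_m\le R-2}\mathcal A_{w_1}\cdots\mathcal A_{w_m}\Big]\Phi(x\sqrt v-s)\Big|_{(s,v)=(\bb,\mm)}.
\end{gather*}
Thus $G_3$ is a one-term expansion and $G_4$ is a two-term expansion. The bias and the mean of the variance estimator enter exactly.

\begin{thm}[Expansions of Every Order]\label{thm:main}
Suppose Assumptions \ref{A:dgp}--\ref{A:smooth} hold, $n^2h^d\to\infty$, and $\bb=O(1)$. Then, for every integer $3\le R\le p$ and every $\epsilon>0$,
\[
\sup_{x\in\R}|F(x)-G_R(x)|=O\big(\rho\,\eta^{R-3}+N^{1-p/2+\epsilon}\big).
\]
\end{thm}

The second term in the bound is negligible if $p>R+1$. If Assumption \ref{A:dgp} holds for all $p$, then by \eqref{eq:rates} the error can be made smaller than any given power of $1/N$. No limit is required of $nh^{d+2}$ or $nh^d$, and $n^2h^d$ may diverge arbitrarily slowly.

To display the leading terms, define the skewness coefficients
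\begin{align*}
\Gamma_1&:=\frac1{\omega^3}\Big(\frac{\E[\ell_1^3]}{n^2}+\frac{12\E[\ell_1q_{12}^2]+8\E[q_{12}q_{23}q_{31}]}{n^3}+\frac{4\E[q_{12}^3]}{n^4}\Big),&
\Gamma_2&:=\frac{2\E[\ell_1\ell_2q_{12}]}{n^2\omega^3},
\end{align*}
and the kurtosis coefficients
\begin{align*}
\Lambda_1&:=\frac{\lambda^2h^d}{\delta^4}\,\E[\mu_2(X)^2f(X)^3]\int(\dot K*\dot K)^2,\\
\Lambda_2&:=\frac{\lambda^2}{3\delta^4n^2h^d}\,\E\big[(\mu_4(X)+3\mu_2(X)^2)f(X)\big]\int\dot K^4,
\end{align*}
where $*$ denotes convolution. We show below that $|\Gamma_1|+|\Gamma_2|\ls n^{-1/2}+h\sqrt\rho$. For $p\ge4$, both $\Lambda_1$ and $\Lambda_2$ are positive and finite, and $\Lambda_1+\Lambda_2+n^{-1}\asymp\rho$. We write $\mathcal E_n$ for any remainder of the form
\[
\mathcal E_n=O\big(n^{-1}+|\bb|n^{-1/2}\big)+o\big(\rho+\bb^2\big).
\]

\subsection{Standardized Statistics}

It suffices to take $\widehat\vartheta=\omega$, since any other non-random choice only rescales $x$.

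\begin{thm}[Standardization]\label{thm:stand}
Suppose Assumptions \ref{A:dgp}--\ref{A:smooth} hold with $p>4$, $n^2h^d\to\infty$, and $\bb\to0$. If $\widehat\vartheta=\omega$, then, uniformly in $x$,
\[
F(x)=\Phi(x-\bb)-\phi(x)\Big[\frac{\Gamma_1+3\Gamma_2}6(x^2-1)+\Big(\Lambda_1+\frac{\Lambda_2}2\Big)(x^3-3x)\Big]+\mathcal E_n.
\]
If only $p>3$, the same holds with $\Lambda_1$ and $\Lambda_2$ omitted and with remainder $O(\rho+\bb^2)+o(N^{-1/2})$.
\end{thm}

The kurtosis term can be the largest correction. For example, if $d=1$ and $h\asymp n^{-1/3}$, then $\widehat\theta$ is root-$n$ consistent, the skewness term is $O(n^{-1/2})$, and $\Lambda_1\asymp n^{-1/3}$. The reason is that the leading third moments of the quadratic part vanish by antisymmetry, whereas its fourth moments do not.

\subsection{Studentized Statistics}

Small bandwidth studentization reverses the sign of the kurtosis term.

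\begin{thm}[Studentization]\label{thm:stud}
Suppose Assumptions \ref{A:dgp}--\ref{A:smooth} hold with $p>4$, $n^2h^d\to\infty$, and $\bb\to0$. If $\widehat\vartheta^2=\widehat V_\SB$, then, uniformly in $x$,
\[
F(x)=\Phi(x-\bb)+\phi(x)\Big[\frac{\Gamma_1}6(2x^2+1)+\frac{\Gamma_2}2(x^2+1)+(\Lambda_1+\Lambda_2)(x^3-3x)\Big]+\mathcal E_n.
\]
If only $p>3$, the same holds with $\Lambda_1$ and $\Lambda_2$ omitted and with remainder $O(\rho+\bb^2)+o(N^{-1/2})$.
\end{thm}

Under the bandwidth and smoothness conditions of CFJM, we have $N=n$ and $\rho+\bb^2\ls r_n^2$. The one-term expansions in Theorems \ref{thm:stand} and \ref{thm:stud} then attain the accuracy \eqref{eq:rn} when $p>3$, and the accuracy $O(r_n^2)$ when $p>4$.

Now fix $\alpha\in(0,1)$ and let $c_\alpha:=\Phi^{-1}(1-\alpha/2)$. The skewness terms are even in $x$, so for $p>4$ Theorem \ref{thm:stud} yields
\begin{equation}\label{eq:covSB}
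\P\big[|\widehat\theta-\theta|\le c_\alpha\widehat V_\SB^{1/2}\big]
=1-\alpha+c_\alpha\phi(c_\alpha)\big[2(c_\alpha^2-3)(\Lambda_1+\Lambda_2)-\bb^2\big]+\mathcal E_n.
\end{equation}
In particular, if $\bb^2=o(\rho)$, $n\rho\to\infty$, and $c_\alpha^2\ne3$, the coverage error has exact order $\rho$. In that case a $95\%$ interval eventually overcovers.

The function $\mathcal A_1\Phi(x\sqrt v-s)$ is even in $x$ at $s=0$ for every $v$, and its coefficients are $O(\sqrt\rho)$ by \eqref{eq:cumsharp}. Under the same assumptions, Theorem \ref{thm:main} with $R=3$ and \eqref{eq:EV} therefore give
\begin{equation}\label{eq:covAL}
\P\big[|\widehat\theta-\theta|\le c_\alpha\widehat V_\AL^{1/2}\big]=2\Phi\big(c_\alpha\sqrt{1+\lambda}\big)-1+O(\rho+\bb^2).
\end{equation}
By \eqref{eq:omega}, $\rho=o(\lambda)$. Hence, whenever $\bb^2=o(\lambda)$, the small bandwidth interval has a coverage error of strictly smaller order than the classical one, on the whole range $n^2h^d\to\infty$.

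\subsection{Discussion and Bandwidth Choice}

As the bandwidth decreases, $\rho$ passes through four regimes:
\[
\rho\asymp\begin{cases}
n^{-1},&n^{-1/(d+4)}\ls h,\\
n^{-2}h^{-d-4},&n^{-1/(d+2)}\ls h\ls n^{-1/(d+4)},\\
h^d,&n^{-1/d}\ls h\ls n^{-1/(d+2)},\\
n^{-2}h^{-d},&h\ls n^{-1/d}.
\end{cases}
\]
It rises to $n^{-d/(d+2)}$ where the linear and quadratic parts have comparable variances. It returns to $1/n$ where $nh^d\asymp1$, and then rises again.

Suppose that $p>4$ and that \eqref{eq:bias} holds. Then \eqref{eq:covSB} gives two ways to obtain coverage error $O(1/n)$. If $P\ge d+4$, one can take $h\asymp n^{-1/(d+4)}$. The interval then has length of order $n^{-1/2}$, while by \eqref{eq:covAL} the classical interval has coverage error of exact order $n^{-2/(d+4)}$. If only $P\ge d-1$, one can take $h\asymp n^{-1/d}$, far outside the asymptotically linear range. This choice costs precision: $\omega^2\asymp n^{-1+2/d}$, so the interval shrinks only if $d\ge3$.

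\section{Conclusion}\label{sec:concl}

Higher-order theory for the DWAD estimator does not require asymptotic linearity. One expansion covers the entire small bandwidth range and shows how the coverage error depends on $h$. We have not treated the bootstrap or data-dependent bandwidths, and we do not know whether Assumption \ref{A:smooth} can be weakened to a condition of Cram\'er type.

\appendix
\numberwithin{thm}{section}

\section{A Generic Expansion for Ratios}\label{app:generic}

In this appendix, $(S,V)$ is any sequence of random vectors with finite moments of all orders, and $N\to\infty$, $\bb=O(1)$, and $\mm\asymp1$ are any non-random sequences. Let $\NN$ be standard normal. Let $\widetilde\kappa_{jk}$ be the joint cumulant of $(S,V)$ of order $(j,k)$ minus that of $(\bb+\NN,\mm)$. Define $c_{jk}$ by the identity of formal power series
\[
\sum_{j,k\ge0}c_{jk}z_1^jz_2^k=\exp\Big(\sum_{j+k\ge1}\frac{\widetilde\kappa_{jk}}{j!\,k!}z_1^jz_2^k\Big),
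\]
and put
\[
T:=\frac S{\sqrt{\max(V,\mm/2)}},\qquad G_J^*(x):=\sum_{j,k\le J}c_{jk}\,\partial_s^j\partial_v^k\Phi(x\sqrt v-s)\Big|_{(s,v)=(\bb,\mm)}.
\]

\begin{thm}\label{thm:generic}
Consider the following conditions:
\begin{enumerate}
\item[(a)] for some $c,C>0$ and all $j+k\ge1$, $|\widetilde\kappa_{jk}|\le(C(j+k)^CN^{-c})^{j+k}$;
\item[(b)] for all $\epsilon_0>0$ and $M\ge1$, $\sup_{N^{\epsilon_0}\le|t|\le N^M}|\E[e^{\ii tT}]|=O(N^{-M})$.
\end{enumerate}
Under (a), for every fixed $k$,
\begin{equation}\label{eq:mom}
\E[S^{2k}]=O(1),\qquad\E[(V-\mm)^{2k}]=O(N^{-ck}).
\end{equation}
Under (a) and (b), for every $M$ and all sufficiently large fixed $J$,
\[
\sup_x|\P[T\le x]-G_J^*(x)|=O(N^{-M}).
\]
\end{thm}

\begin{proof}
Put $\epsilon_0:=c/(8C+8)$ and $U:=\lceil N^{3\epsilon_0}\rceil$. The number $j!k!c_{jk}$ is a sum of products of $\widetilde\kappa$'s over the partitions of a set of $j+k$ elements. There are at most $(j+k)^{j+k}$ partitions, so (a) implies, for large $N$,
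\begin{equation}\label{eq:cjk}
\sqrt{j!}\,|c_{jk}|\le N^{-c(j+k)/2},\qquad j+k\le5U.
\end{equation}
Let $H_j$ be the Hermite polynomials, so that $\E[H_i(\NN)H_j(\NN)]=j!\,1(i=j)$. For fixed $k$, put $\Psi_k:=\sum_{j\le4U}c_{jk}H_j(\NN)$. By \eqref{eq:cjk}, $\|\Psi_k\|_2\le2N^{-ck/2}$.

The formal moment generating function of $(S,V-\mm)$ is $\exp(\bb z_1+z_1^2/2)\sum c_{jk}z_1^jz_2^k$. Comparing coefficients and integrating by parts, we obtain, for every polynomial $Q$ of degree at most $4U$,
\begin{equation}\label{eq:poly}
\frac1{k!}\E[Q(S)(V-\mm)^k]=\sum_jc_{jk}\E[Q^{(j)}(\bb+\NN)]=\E[Q(\bb+\NN)\Psi_k].
\end{equation}
This proves \eqref{eq:mom}. It also gives $\E[S^{2U}]\le2\|(\bb+\NN)^{2U}\|_2\le(C'U)^U$.

Let $|t|\ls N^{\epsilon_0}$. The Taylor polynomial of $e^{\ii ts}$ of degree $U-1$ has error at most $|ts|^U/U!$. The $L^2$ norm of this bound at $s=S$, and its $L^4$ norm at $s=\bb+\NN$, are at most $(C''|t|/\sqrt U)^U\le2^{-U}$ for large $N$. By H\"older's inequality, the two outer members of \eqref{eq:poly} therefore agree up to $O(2^{-U})$ when $Q(s)=s^ie^{\ii ts}$ and $i,k$ are fixed.

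Now let $|t|\le N^{\epsilon_0}$ and $\varphi_t(s,v):=\exp(\ii ts/\sqrt{\max(v,\mm/2)})$. For all real $s$ and $v$,
\[
\Big|\varphi_t(s,v)-\sum_{k\le J}\frac{(v-\mm)^k}{k!}\partial_v^k\varphi_t(s,\mm)\Big|\ls\big((1+|ts|)\,|v-\mm|\big)^{J+1}.
\]
For $v\ge\mm/2$ this is Taylor's theorem, and for $v<\mm/2$ each term on the left obeys the bound. At $(S,V)$, the right side has expectation $O(N^{-cJ/4})$ by \eqref{eq:mom}.

Each $\partial_v^k\varphi_t(s,\mm)$ is $e^{\ii ts/\sqrt\mm}$ times a polynomial of degree $k$ in $ts$, so the extension of \eqref{eq:poly} applies to it. By \eqref{eq:cjk}, deleting the terms with $j>J$ from $\Psi_k$ costs another $O(N^{-cJ/4})$. Hence
\[
\E[e^{\ii tT}]=\chi(t)+O(N^{-cJ/4}),\qquad
\chi(t):=\sum_{j,k\le J}c_{jk}\,\partial_s^j\partial_v^k\exp\Big(\frac{\ii ts}{\sqrt v}-\frac{t^2}{2v}\Big)\Big|_{(\bb,\mm)}.
\]
The function $\chi$ is the Fourier--Stieltjes transform of $G_J^*$, and $G_J^*$ has a uniformly bounded derivative. Esseen's smoothing inequality \citep[Chapter 5]{Pet} gives
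\[
\sup_x|\P[T\le x]-G_J^*(x)|\ls\int_{|t|\le N^M}\frac{|\E[e^{\ii tT}]-\chi(t)|}{|t|}\dd t+N^{-M}.
\]
On $|t|\le N^{-M}$ the integrand is bounded, because $\E|T|=O(1)$. On $N^{-M}<|t|\le N^{\epsilon_0}$ use the preceding approximation with $cJ\ge4M$. On the remaining set use (b) and the Gaussian decay of $\chi$. The total is $O(N^{-M}\log N)$, and $M$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We apply Theorem \ref{thm:generic} to data with truncated outcomes. Condition (a) follows from a bound on connected diagrams, which also gives the sharp orders of the cumulants. For condition (b), we condition on everything except the position of the sample along one line, on which $S$ is nearly linear and $V$ is nearly constant. Finally, we remove the truncation.

\bigskip\noindent\textbf{Technical Details.}
Fix $\epsilon\in(0,1/6)$ and define
\[
\varsigma:=N^{-\epsilon},\quad\tau:=\varsigma\sqrt N,\quad\Delta:=N\tau^{-p},\quad
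\beta:=\binom n2^{-1}\frac{h^{-d-1}}\omega,\quad\gamma:=nh^d\beta.
\]
Note that $\tau\ge N^{1/3}$ and that $\Delta$ is a negative power of $N$. By \eqref{eq:omega} and \eqref{eq:rates}, $\gamma^2\asymp\lambda h^d$ and
\begin{equation}\label{eq:scales}
\begin{gathered}
n\beta\gamma\asymp\lambda,\qquad\beta\ls N^{-1/2},\qquad\gamma\ls\eta\ls\varsigma,\qquad1/\omega\ls\sqrt N,\\
h\gamma\asymp1/(n\omega)\ls n^{-1/2},\qquad\gamma/\tau\ls n^{-1/2}.
\end{gathered}
\end{equation}
For the last bound, use $\gamma\ls n^{-1/6}$ if $N=n$, and $h^d<1/n$ otherwise. Put $\rho_0:=1$, $\rho_1:=\sqrt\rho$, and $\rho_w:=\rho\eta^{w-2}$ for $w\ge2$. For large $n$ this sequence is decreasing in $w$, and $\rho_w\rho_{w'}\le\rho_{w+w'}$.

The \emph{truncated model} has outcome $Y1(|Y|\le\tau)$. We keep the original $\theta$, $\omega$, $\bb$, and $\mm$, and recompute the other quantities. A superscript $\tau$ marks the truncated model when the two models must be distinguished. In either model, put
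\[
\widetilde u_{ij}:=\binom n2^{-1}\frac{u_{ij}}\omega,\qquad\bar u:=\E[\widetilde u_{12}],\qquad a_i:=\frac{\ell_i}{n\omega},\qquad b_{ij}:=\binom n2^{-1}\frac{q_{ij}}\omega,
\]
and write $\widetilde u$, $a$, $b$ for the corresponding functions. Then
\begin{equation}\label{eq:Srep}
\widetilde u_{ij}=\bar u+\frac{a_i+a_j}{n-1}+b_{ij},\qquad S-\E[S]=\sum_ia_i+\sum_{i<j}b_{ij}.
\end{equation}

\subsection*{Step 1: Envelopes}

For a function $m$, let $\KK m(x):=h^{-1}\int\dot K(u)m(x-hu)\dd u$. Then $|\KK m|\ls\sup|m|/h$. Since $\int\dot K=0$, $|\KK m|$ is also at most a constant times the Lipschitz constant of $m$. In either model,
\[
\E[u_{12}]=-2\E[Y\KK f(X)],\qquad\ell(y,x)=2\big(\KK e_1(x)-y\KK f(x)-\E[u_{12}]\big).
\]
Assumption \ref{A:dgp}(a) gives $\sup|e_j^\tau-e_j|\ls\tau^{j-p}$ for $j=1,2$. Consequently,
\begin{equation}\label{eq:shift}
|\E[u_{12}^\tau]-\E[u_{12}]|\ls\tau^{1-p},\qquad\sup_z|\ell^\tau(z)-\ell(z)|\ls\tau^{1-p}/h.
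\end{equation}
Write $\bar y:=1+|y|$. In both models, $|a(z)|\ls h\gamma\bar y+\gamma\tau^{1-p}$ and $|\bar u|\ls\beta h^{d+1}\ls n^{-3/2}$. Hence
\begin{equation}\label{eq:env}
|a(z)|\le Cn^{-1/2}\bar y,\qquad|b(z_1,z_2)|\le C\beta\Big[K_0\Big(\frac{x_1-x_2}h\Big)+h^d\Big](\bar y_1+\bar y_2),
\end{equation}
with $K_0=|\dot K|$. The only property of $K_0\ge0$ that we use is $\sup K_0+\int K_0=O(1)$.

We also need the following bound, which holds in both models:
\begin{equation}\label{eq:leaf}
|n\E[b(z,Z)a(Z)]|\ls\bar y/n.
\end{equation}
To see this, let $m_j(x):=f(x)\E[Y^j\ell(Z)|X=x]$. Then
\[
\E[q(z,Z)\ell(Z)]=\KK m_1(x)-y\KK m_0(x)-\E[\ell_1^2]/2.
\]
In the original model, $f$, $e_1$, $e_2$, $\KK f$, and $\KK e_1$ are bounded and Lipschitz uniformly in $h$, and hence so are $m_0$ and $m_1$. Truncation changes $m_0$ and $m_1$ by $O(\tau^{2-p}+\tau^{1-p}/h)$ uniformly. Since $p\ge3$, the last display is $O(\bar y(1+1/(\tau h))^2)$ in both models. Multiplying by $(h\gamma)^2$ and using \eqref{eq:scales} gives \eqref{eq:leaf}.

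\subsection*{Step 2: Diagrams}

A \emph{diagram} $\DD$ is a connected multigraph without loops whose vertices may carry marks, called \emph{legs}. Edges and legs are its \emph{items}, and their number $r$ is its \emph{size}. Suppose that it has $\mathsf l$ legs, $\mathsf t+1$ vertices, and $\mathsf t+\mathsf c$ edges, so that $r=\mathsf l+\mathsf t+\mathsf c$. Its \emph{value} is
\[
\val(\DD):=n^{\mathsf t+1}\,\E\Big[\prod_{\text{legs at }i}a_i\prod_{\text{edges }ij}b_{ij}\Big].
\]
The degree of a vertex is the number of items incident to it. Call $\DD$ \emph{proper} if all degrees are at least two. Other diagrams have value zero, because $\E[a_1]=0$ and $\E[b_{12}|Z_1]=0$.

\begin{lem}\label{lem:diagram}
Let $\DD$ be proper, and put $W:=n^{1-\mathsf l/2}\gamma^{\mathsf t}\beta^{\mathsf c}$.
\begin{enumerate}
\item[(a)] $|\val^\tau(\DD)|\le C^r\varsigma^{r-2}$, with $C$ independent of $\DD$. This remains true if the items represent arbitrary functions satisfying \eqref{eq:env}.
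\item[(b)] For fixed $r$, $|\val^\tau(\DD)|\ls\rho_{r-2}+\Delta$.
\item[(c)] If $r\le p$, then $|\val(\DD)|\ls\min(W,\rho_{r-2})$ and $|\val(\DD)-\val^\tau(\DD)|\ls\Delta$. If in addition $\mathsf c=0$ and $r\le4$, then $|\val(\DD)|\ls n^{1-r/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The degrees satisfy $\sum_i(\deg_i-2)=\mathsf l+2\mathsf c-2$. Put $\mathsf x:=\min(r,\mathsf l+2\mathsf c)-2\ge0$.

Insert \eqref{eq:env} into the value and multiply out the factors $\bar y_i+\bar y_j$. In each of the at most $2^r$ terms, vertex $i$ carries a power $\bar Y_i^{p_i}$, with $p_i\le\deg_i$ and $\sum_ip_i=r$. Therefore
\[
\max_ip_i\le\mathsf x+2,\qquad\sum_i(p_i-p)_+\le(\mathsf x+2-p)_+.
\]
Keep the square bracket of \eqref{eq:env} on the edges of a spanning tree, and bound it by a constant on the other edges. Integrate out the leaves one at a time. By Assumption \ref{A:dgp}(a), in the truncated model the last vertex contributes at most $C(2\tau)^{(p_i-p)_+}$, and every other vertex contributes at most $Ch^d(2\tau)^{(p_i-p)_+}$. Thus
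\begin{equation}\label{eq:tree}
|\val^\tau(\DD)|\le C^rW\tau^{(\mathsf x+2-p)_+}.
\end{equation}
In the same way, $|\val(\DD)|\ls W$ if $r\le p$.

In $W$, form $\min(\mathsf t,\mathsf c)$ pairs $\beta\gamma\ls1/n$. If $\mathsf c\le\mathsf t$, this gives $W\le C^rn^{-\mathsf x/2}\gamma^{r-2-\mathsf x}$. If $\mathsf c>\mathsf t$, then $\mathsf t\ge1$ and $\mathsf x=r-2$, and it gives $W\le C^rn^{1-\mathsf l/2-\mathsf t}N^{-(\mathsf c-\mathsf t)/2}\le C^rN^{-\mathsf x/2}$. In both cases,
\begin{equation}\label{eq:W}
W\le C^rN^{-\mathsf x/2}\eta^{r-2-\mathsf x}.
\end{equation}
Together, \eqref{eq:tree} and \eqref{eq:W} prove (a). They also give $|\val^\tau(\DD)|\ls W+\Delta$ for fixed $r$, since $W\tau^{\mathsf x+2-p}\ls\tau^{2-p}\le\Delta$.

If $\mathsf c\ge1$, then $W\ls n\beta\gamma\,\eta^{r-2}\ls\lambda\eta^{r-2}\le\rho_{r-2}$ by \eqref{eq:rates}. If $\mathsf l\ge l_0:=\min(r,4)$, then $W\ls n^{1-l_0/2}\eta^{r-l_0}\le\rho_{r-2}$.

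In the remaining case, $\DD$ is a tree with at least one edge and at most three legs. Every leaf carries a leg, so some leaf carries exactly one. Integrate out this leaf. By \eqref{eq:leaf}, its leg and its edge are replaced by two legs at the adjacent vertex, representing functions that satisfy \eqref{eq:env}. The new diagram is proper, has the same size and value, and has one more leg. If the number of legs is still below $l_0$, then $\DD$ was a path with at least two edges and one leg at each end, and we repeat the operation at the other end. We are then in the case $\mathsf l\ge l_0$. This proves (b), and all of (c) except the comparison of the two models.

For the comparison, regard the items of both models as functions of the original observations. By \eqref{eq:scales} and \eqref{eq:shift}, their differences satisfy \eqref{eq:env} with $\bar y$ replaced by $\bar y1(|y|>\tau)+\Delta$. Exchange the items one at a time and repeat the spanning tree estimate. The terms containing $\Delta$ contribute $O(W\Delta)=O(\Delta)$. In the other terms, the vertex $i$ carrying the indicator gains a factor $\tau^{p_i-p}\le\tau^{\mathsf x+2-p}$, so these also contribute $O(\Delta)$.
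\end{proof}

\subsection*{Step 3: Cumulants}

Let $P_i:=\frac{n-2}{n-1}a_i+\sum_{j\ne i}b_{ij}$. By \eqref{eq:Srep}, $\widehat V_\AL/\omega^2=\sum_iP_i^2-n^{-1}(\sum_iP_i)^2$, and $\widehat V_\SB/\omega^2$ is obtained by subtracting $\sum_{i<j}\widetilde u_{ij}^2$. Let $\sum'$ denote summation over ordered tuples of distinct indices. Multiplying out gives, in either model,
\begin{equation}\label{eq:Vrep}
\begin{split}
\widehat V_\SB/\omega^2&=V^\circ-2\bar u(S-\E[S])-\tbinom n2\bar u^2,\\
V^\circ&:=\sum a_i^2+2\sum\nolimits'a_ib_{ij}+\frac12\sum\nolimits'b_{ij}^2+\sum\nolimits'b_{ij}b_{ik}+\frac{\mathcal R}n.
\end{split}
\end{equation}
Here $\mathcal R$ is a linear combination, with bounded coefficients, of finitely many sums $\sum'$ of products of two items; in $\mathcal R$ the two items need not share an index. The ratio $\widehat V_\AL/\omega^2$ has the form of $V^\circ$ with $\frac12$ replaced by $1$.

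Consider the joint cumulant of $j$ copies of $S-\E[S]$ and $k$ copies of $V^\circ$, with $r:=j+2k\ge2$. We claim that it is a sum of at most $(Cr)^{Cr}$ terms
\begin{equation}\label{eq:cumrep}
\mathsf a\,n^{1-s}\val(\DD_1)\cdots\val(\DD_s),\qquad|\mathsf a|\le C^r,
\end{equation}
where the sizes of the diagrams add up to $r$, and where the coefficients and diagrams are the same in both models.

To prove this, expand by multilinearity, and group the index tuples by their pattern of coincidences. There are at most $(2r)^{2r}$ patterns. Suppose that $t$ of the $j+k$ monomials come from $\mathcal R/n$. The cumulant of the monomials vanishes if they can be divided into two groups with no common index. So we may assume that the graph formed by all their items has at most $t+1$ components. If this graph has $v$ vertices, the pattern occurs at most $n^v$ times.

Write the cumulant of the monomials as a signed sum of at most $r^{2r}$ products of moments. By independence, each product factors over connected diagrams $\DD_1,\dots,\DD_s$, with $v_1,\dots,v_s$ vertices, whose union is the whole graph. A union of $s$ connected graphs with at most $t+1$ components has $v\le\sum_iv_i-(s-t-1)$ vertices. Thus $n^{v-t}\le n^{1-s}\prod_in^{v_i}$, which proves the claim. For later use, note that $v=v_1$ if $s=1$, so $\mathsf a=O(1/n)$ when $s=1$ and $t\ge1$.

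Apply Lemma \ref{lem:diagram} to \eqref{eq:cumrep}, using $1/n\le\min(\varsigma^2,\rho_2)$ and $\rho_w\rho_{w'}\le\rho_{w+w'}$. The term $\bar u(S-\E[S])$ in \eqref{eq:Vrep} does not affect the resulting bounds: substituting it for $V^\circ$ lowers $r$ by one and supplies a factor $|\bar u|\ls\min(\varsigma,\rho_1)$. For $j+k\ge2$ and $r=j+2k$, we obtain
\begin{gather}
|\kappa_{jk}^\tau|\le(Cr)^{Cr}\varsigma^{r-2}\quad\text{for all }r,\qquad
|\kappa_{jk}^\tau|\ls\rho_{r-2}+\Delta\quad\text{for fixed }r,\label{eq:cumtrunc}\\
|\kappa_{jk}|\ls\rho_{r-2}\quad\text{and}\quad|\kappa_{jk}^\tau-\kappa_{jk}|\ls\Delta\qquad\text{for }r\le p.\label{eq:cumsharp}
\end{gather}
The last bound uses $n^2|\bar u^\tau-\bar u|\ls\tau^{1-p}/\omega\ls\Delta$. This inequality and the case $r=2$ of \eqref{eq:cumrep} also give
\begin{equation}\label{eq:cumlow}
|\E[S^\tau]-\bb|+|\E[V^\tau]-\mm|+|\V[S^\tau]-1|\ls\Delta.
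\end{equation}
If $\widehat\vartheta$ is non-random, then $V^\tau=V=\mm$ and the same bounds hold. Since $r-2\ge(j+k)/3$ for $r\ge3$, \eqref{eq:cumtrunc} and \eqref{eq:cumlow} show that $(S^\tau,V^\tau)$ satisfies condition (a) of Theorem \ref{thm:generic}.

\subsection*{Step 4: A smooth direction}

Steps 4 and 5 concern the truncated model, and we omit the superscript. An event is \emph{likely} if its complement has probability $O(N^{-M})$ for every $M$. Let $\zeta$ be the probability density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$. We choose a closed ball $\mathcal B_0\subset\mathcal B$, a number $\mathsf g\ge1$, and a vector $\mathsf e\in\R^{1+d}$ as follows.

In case (i) of Assumption \ref{A:smooth}, take $\mathsf g:=1$, $\mathsf e:=(c_0,0)$, and $\mathcal B_0$ such that $\dot f\ne0$ on $\mathcal B_0$.

In case (ii), $\psi(y_0,\cdot)$ has a nonzero gradient at some point of $\mathcal B$. If $\mathsf u$ is a small multiple of this gradient and $\mathcal B_0$ is a small ball around the point, then $\mathcal B_0+[-1,1]\mathsf u\subset\mathcal B$ and $\int\psi(y_0,x+s\mathsf u)\zeta'(s)\dd s\ne0$ on $\mathcal B_0$. Take $\mathsf g:=1/h$ if $nh^{d+2}\ge1$ and $\mathsf g:=1$ otherwise, and put $\mathsf e:=(0,\mathsf gh\mathsf u)$.

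In all cases,
\begin{equation}\label{eq:gain}
\mathsf gn^{-1/2}+\mathsf g\beta\tau\ls\varsigma.
\end{equation}
For $\mathsf g=1$ this follows from \eqref{eq:scales}. If $\mathsf g=1/h$, then $N=n$, $h\ge n^{-1/3}$, and $\beta/h\asymp n^{-3/2}h^{-d-2}\le n^{-1/2}$.

Let $Z^*:=(y_0,X^*)$, with $X^*$ uniform on $\mathcal B_0$, and let $\xi$ be independent with density $\zeta$. For large $n$, the law of $Z$ is at least $p_0$ times that of $Z^*+\xi\mathsf e$, for a fixed $p_0\in(0,1)$. We may therefore assume that
\[
Z_i=Z_i^0+I_i\xi_i\mathsf e.
\]
Here the pairs $(Z_i^0,I_i)$ are i.i.d., $I_i\in\{0,1\}$ has mean $p_0$, and $Z_i^0$ has the law of $Z^*$ given $I_i=1$. The $\xi_i$ are i.i.d.\ with density $\zeta$ and are independent of $\mathcal G:=\sigma(Z_i^0,I_i:i\le n)$. The law of $Z_i^0$ is at most the sum of the laws of $Z$ and $Z^*$, so it satisfies the moment bounds used in Lemma \ref{lem:diagram}(a).

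Regard $S$ and $V$ as functions of $\boldsymbol\xi:=(\xi_1,\dots,\xi_n)\in\R^n$. Then
\[
\frac{\partial S}{\partial\xi_i}=A_i(\xi_i),\qquad A_i(s):=I_i\sum_{j\ne i}\partial_s\widetilde u(Z_i^0+s\mathsf e,Z_j).
\]
The function $A_i$ is $\mathcal G$-measurable. In case (i) it involves only the covariates. In case (ii) the terms with $I_j=1$ vanish, because then $Y_i=Y_j=y_0$. Put $w_i:=\int A_i\zeta$. Then
\[
w_i=\sum_{j\ne i}w_{ij},\qquad w_{ij}:=I_i\,\beta\,\widetilde K\Big(\frac{X_i^0-X_j^0}h\Big)\widetilde Y_j,
\]
where $\widetilde K:=-c_0\dot K$ and $\widetilde Y_j:=1$ in case (i), and $\widetilde K:=\int\dot K(\cdot+s\mathsf g\mathsf u)\zeta'(s)\dd s$ and $\widetilde Y_j:=y_0-Y_j^0$ in case (ii). Replacing $Z_j^0$ by $Z_j$ does not change $w_{ij}$. By \eqref{eq:Srep},
\[
\bar w_i:=(n-1)\E[w_{ij}|Z_i^0,I_i]=-I_i\int a(Z_i^0+s\mathsf e)\zeta'(s)\dd s.
\]

\emph{Length of $w$.} We have
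\[
\E\|w\|^2=n\E[\bar w_1^2]+n(n-1)\E\big[\V[w_{12}|Z_1^0,I_1]\big]\ge\max\big(n\E[\bar w_1^2],\,n(n-1)\E[w_{12}^2]\big).
\]
If $nh^{d+2}\ge1$, then $n\omega^2\asymp1$ and $\tau^{1-p}/h\to0$, so $\ell\to\psi$ uniformly on bounded sets. Moreover, $\mathsf e$ is fixed and $\int\psi(Z^*+s\mathsf e)\zeta'(s)\dd s\ne0$; in case (i) this integral is $2c_0\dot f(X^*)$. Hence $n\E[\bar w_1^2]\gtrsim1$.

If $nh^{d+2}<1$, then $\widetilde K$ is a fixed nonzero element of $L^2$. In case (ii) this holds because its Fourier transform is that of $\dot K$ times an almost everywhere nonzero function. Also, $f(x)\E[\widetilde Y_2^2|X_2=x]\gtrsim1$ on $\mathcal B$. Hence $n^2\E[w_{12}^2]\gtrsim n^2\beta^2h^d\asymp\lambda\asymp1$. In either regime, $\E\|w\|^2\gtrsim1$.

Now treat $\bar w_i$ as a leg and $w_{ij}-\bar w_i/(n-1)$ as an edge. These satisfy \eqref{eq:env} with $K_0=|\widetilde K|$. The variable $\|w\|^2$ is a sum of products of two items that share the index $i$, and each edge is centered in its other index. The argument for \eqref{eq:cumrep} therefore applies, and only proper diagrams contribute. By Lemma \ref{lem:diagram}(a), the $m$th cumulant of $\|w\|^2$ is $O(\varsigma^{2m-2})$. So its mean is bounded and its $m$th central moment is $O(\varsigma^m)$. It is thus likely that $C^{-1}\le\|w\|\le C$.

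\emph{Size of the coordinates.} Given $(Z_i^0,I_i,\xi_i)$, each of $\mathsf gw_i$ and $A_i(\xi_i)$ is a sum of $n-1$ i.i.d.\ terms. These terms have second moment $O(\mathsf g^2\beta^2h^d)=O(\mathsf g^2/n^2)$ and $2m$th moment $O(h^d(\mathsf g\beta\tau)^{2m})$.

Both sums have conditional mean $O(\mathsf gn^{-1/2})$. For $\mathsf gw_i$ this follows from \eqref{eq:env}, and in case (i) $A_i=w_i$. In case (ii), the mean of $A_i(\xi_i)$ is $I_i\partial_sa(Z_i^0+s\mathsf e)$ at $s=\xi_i$. By Step 1, the gradient of $\ell(y_0,\cdot)$ is $O(1+\tau^{1-p}/h^2)$, so this mean is $O(\mathsf g(h^2\gamma+\gamma\tau^{1-p}))=O(\mathsf gn^{-1/2})$.

Rosenthal's inequality and \eqref{eq:gain} now give, for every $m$,
\begin{equation}\label{eq:ros}
\sum_i\E\big[(\mathsf gw_i)^{2m}+A_i(\xi_i)^{2m}\big]\ls n(\mathsf g^2/n)^m+n^2h^d(\mathsf g\beta\tau)^{2m}\ls N^2\varsigma^{2m}.
\end{equation}
Here the first term is $n^{1-m}\le N^{1-m}$ if $\mathsf g=1$, and $n=N$ otherwise.

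Consequently, for a small fixed $c\in(0,1)$, the $\mathcal G$-measurable event
\[
\Omega_0:=\big\{C^{-1}\le\|w\|\le C,\ \ \mathsf g\max_i|w_i|\le N^{-c}\big\}
\]
is likely. On $\Omega_0$, put $\nu:=w/\|w\|^2$. The derivative of $S$ in the direction $\nu$ is $S':=\sum_i\nu_iA_i(\xi_i)$. Given $\mathcal G$, this is a sum of independent terms with total mean one. The Marcinkiewicz--Zygmund inequality gives, on $\Omega_0$,
\begin{equation}\label{eq:Sprime}
\E[(S'-1)^{2m}|\mathcal G]\ls\sum_i\E[A_i(\xi_i)^{2m}|\mathcal G].
\end{equation}

\subsection*{Step 5: High frequencies}

We verify condition (b) of Theorem \ref{thm:generic}. By \eqref{eq:mom}, \eqref{eq:ros}, and \eqref{eq:Sprime}, we may take $c$ so small that $|S'-1|+|V-\mm|\le N^{-c}$ is likely. Given $\epsilon_0$ and $M$, choose integers $m$ and $j$ with $cm\ge14M+8$ and $j\epsilon_0\ge2M+2$. Then choose an integer $m'\ge j+2$ so large that $L:=N^{M/m'}$ satisfies
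\[
L\le N^{\epsilon_0/2},\qquad L^{2m+1}\le N^{c/2}.
\]

On $\Omega_0$, write $\boldsymbol\xi=\boldsymbol\xi^\perp+s\nu$, where $s:=w'\boldsymbol\xi$, and let $\mathcal H:=\sigma(\mathcal G,\boldsymbol\xi^\perp)$. Given $\mathcal H$, the variable $s$ has a smooth, compactly supported density $\varrho$, and $S$ and $V$ are smooth functions of $s$. Let $\Theta:=\sum_{i<i'}(1+\|X_i-X_{i'}\|/h)^{-d-1}$, so that $\E[\Theta]\ls n^2h^d\le N^2$. Define
\[
\Omega:=\Omega_0\cap\big\{|s|\le L/2,\ \ |S|\le L,\ \ |S'-1|+|V-\mm|\le N^{-c},\ \ \Theta\le N^{2M+2}\big\}.
\]
By Hoeffding's inequality for $s$, \eqref{eq:mom} for $S$, and Markov's inequality for $\Theta$, we have $\P[\Omega^c]\ls N^{-2M}$. By Fubini's theorem and Lemma \ref{lem:aux}(a), $\E[\int|\varrho^{(m')}|\mid\mathcal G]\ls1$ on $\Omega_0$. Hence, outside an $\mathcal H$-measurable event of probability $O(N^{-M})$,
\begin{equation}\label{eq:goodline}
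\P[\Omega^c|\mathcal H]\le N^{-M},\qquad\int|\varrho^{(m')}|\le N^M=L^{m'}.
\end{equation}

Fix a realization of $\mathcal H$ that satisfies \eqref{eq:goodline}. The bounds below are uniform over such realizations. The Fourier transform of $\varrho$ at $t$ is bounded by $\min(1,(L/|t|)^{m'})$, so
\begin{equation}\label{eq:dens}
\sup|\varrho^{(l)}|\ls L^{l+1},\qquad0\le l\le j.
\end{equation}
In particular, the set $E\subset[-L/2,L/2]$ of values of $s$ at which $\Omega$ holds has Lebesgue measure at least of order $1/L$.

Let $\widetilde S$ and $\widetilde V$ be the Taylor polynomials of degree $m$ of $S$ and $V$ at $s=0$. We claim that
\begin{equation}\label{eq:taylor}
|S-\widetilde S|+|S'-\widetilde S'|+|V-\widetilde V|\ls N^{-3M}\qquad\text{on }[-L,L].
\end{equation}
In case (i), $S$ is affine and $V$ is at most quadratic in $s$, so the left side is zero. In case (ii), each argument $(X_i-X_{i'})/h$ moves at speed $O(\mathsf g\max_i|\nu_i|)=O(N^{-c})$. On $[-L,L]$ it therefore stays within $o(1)$ of its value at a point of $E$. Since $K$ is a Schwartz function and $\beta\tau\ls1$, the bound on $\Theta$ gives
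\[
\sum_{i<i'}|\partial_s^l\widetilde u_{ii'}|\ls N^{2M+2-cl},\qquad0\le l\le m+1.
\]
Now $V$ is either constant or a quadratic form in the $\widetilde u_{ii'}$ with bounded coefficients. So the Taylor remainders are $O(L^{m+1}N^{4M+4-c(m+1)})$, which proves \eqref{eq:taylor}.

The polynomials $\widetilde S'-1$ and $\widetilde V-\mm$ are $O(N^{-c})$ on $E$. By Lemma \ref{lem:aux}(b), they and all their derivatives are $O(L^{2m}N^{-c})=o(1/L)$ on $[-L,L]$. In particular, $|\widetilde S|\ls L$ there. Thus $\widetilde T:=\widetilde S/\sqrt{\widetilde V}$ satisfies, on $[-L,L]$,
\[
\widetilde T'=\mm^{-1/2}+o(1),\qquad\widetilde T^{(l)}=o(1)\quad(2\le l\le j+1).
\]
Also, $|T-\widetilde T|\ls LN^{-3M}$ on $E$.

Let $\Upsilon$ be a fixed smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$. Integrating by parts $j$ times and using \eqref{eq:dens}, we obtain, for $N^{\epsilon_0}\le|t|\le N^M$,
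\begin{align*}
|\E[e^{\ii tT}|\mathcal H]|&\ls N^{-M}+|t|LN^{-3M}+\Big|\int e^{\ii t\widetilde T(s)}\Upsilon(s/L)\varrho(s)\dd s\Big|\\
&\ls N^{-M}+L^{j+2}|t|^{-j}\ls N^{-M}.
\end{align*}
Taking expectations proves condition (b).

\subsection*{Step 6: Removing the truncation}

Apply Theorem \ref{thm:generic} to $(S^\tau,V^\tau)$ with $M=p$ and a large $J\ge3R$. The distribution function of $T^\tau$ is then within $O(N^{-p})$ of $G_J^*$.

We first compare $G_J^*$ with $G_R$. The former is a fixed polynomial in the $\widetilde\kappa_{jk}$, whose coefficients are uniformly bounded functions of $x$. By \eqref{eq:cumlow}, the monomials containing $\widetilde\kappa_{10}$, $\widetilde\kappa_{01}$, or $\widetilde\kappa_{20}$ are $O(\Delta)$. Give each other $\widetilde\kappa_{jk}=\kappa_{jk}^\tau$ the weight $j+2k-2$. By \eqref{eq:cumtrunc}, monomials of total weight at least $R-1$ are $O(\rho_{R-1}+\Delta)$. The remaining monomials are exactly those of $G_R$, with $\kappa_{jk}^\tau$ in place of $\kappa_{jk}$, and they involve only $j+2k\le R\le p$. By \eqref{eq:cumsharp},
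\[
\sup_x|G_J^*(x)-G_R(x)|\ls\rho\eta^{R-3}+\Delta.
\]

It remains to compare the two statistics. If $N=n$, the two samples coincide outside an event of probability $O(n\tau^{-p})=O(\Delta)$. Otherwise $N=n^2h^d$. Put $\Xi:=\sum_{i<j}|\widetilde u_{ij}|$ and $\Xi':=\sum_{i<j}|\widetilde u_{ij}-\widetilde u_{ij}^\tau|$. Then
\[
|S-S^\tau|\le\Xi',\qquad|V-V^\tau|\ls\Xi'(\Xi+\Xi'),\qquad\E[\Xi]\ls N\beta\ls\sqrt N.
\]
The probability that $|Y_i|>\tau$ and $\|X_i-X_j\|\le hN^\epsilon$ for some $i\ne j$ is $O(N^{d\epsilon}\Delta)$. Outside this event, only pairs with $\|X_i-X_j\|>hN^\epsilon$ contribute to $\Xi'$. Their contribution has mean $O(\sqrt N\int_{\|u\|>N^\epsilon}|\dot K|)$, which is smaller than every power of $1/N$.

By Markov's inequality and \eqref{eq:mom}, outside an event of probability $O(N^{d\epsilon}\Delta+N^{-p})$ we therefore have $\Xi'\le N^{-4p}$, $\Xi\le N^{p+1}$, $|S^\tau|\le N$, and $V^\tau\ge3\mm/4$. These inequalities imply $V>0$ and $|S/\sqrt V-T^\tau|\ls N^{-p}$. Since $G_J^*$ is uniformly Lipschitz, in either case
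\[
\sup_x|F(x)-G_R(x)|\ls\rho\eta^{R-3}+N^{1-p/2+(p+d)\epsilon}.
\]
As $\epsilon$ is arbitrarily small, the theorem follows.\qed

\section{Proofs of Theorems \ref{thm:stand} and \ref{thm:stud}}\label{app:explicit}

We evaluate the cumulants with $j+2k\in\{3,4\}$ in the original model, taking $V=\widehat V_\SB/\omega^2$, and insert them into $G_3$ and $G_4$.

\bigskip\noindent\textbf{Technical Details.}
In \eqref{eq:cumrep}, the terms with $s\ge2$ and those involving $\mathcal R/n$ are $O(1/n)$. So are the contributions of $\bar u$ in \eqref{eq:Vrep}. Up to $O(1/n)$, each cumulant is therefore a sum of values of proper diagrams, formed from \eqref{eq:Srep} and the first four sums in $V^\circ$.

We also use the following observation. If every edge of a diagram lies on a cycle, then replacing $b$ by $\widetilde u$ changes its value by $O(h^dW)$. Indeed, $|b-\widetilde u|\ls\beta h^d(\bar y_1+\bar y_2)$, and the spanning tree in Lemma \ref{lem:diagram} can be chosen to avoid the edge being replaced.

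\bigskip\noindent\emph{Diagrams of size three.}
There are five proper diagrams. Put
\begin{gather*}
t_1:=n\E[a_1^3],\qquad t_2:=n^2\E[a_1a_2b_{12}],\qquad t_3:=n^2\E[a_1b_{12}^2],\\
t_4:=\tfrac12n^2\E[b_{12}^3],\qquad t_5:=n^3\E[b_{12}b_{23}b_{31}].
\end{gather*}
Counting patterns gives, up to $O(1/n)$,
\begin{equation}\label{eq:k3}
\begin{split}
\kappa_{30}&=t_1+3t_2+3t_3+t_4+t_5=\Gamma_1+3\Gamma_2,\\
\kappa_{11}&=t_1+(2t_2+2t_3)+(t_3+t_4)+t_5=\Gamma_1+2\Gamma_2.
\end{split}
\end{equation}
The four groups in the second line come from the four sums in $V^\circ$. By Lemma \ref{lem:diagram}(c), $t_1$, $t_2$, and $t_3$ are $O(n^{-1/2})$.

For $t_4$, we have $\E[\widetilde u_{12}^3]=-\beta^3h^d\int\dot K(u)^3\mathcal J(hu)\dd u$, where
\[
\mathcal J(z):=\int\big[e_3(x+z)f(x)-3e_2(x+z)e_1(x)+3e_1(x+z)e_2(x)-f(x+z)e_3(x)\big]\dd x.
\]
The function $\mathcal J$ vanishes at zero. It is Lipschitz, because $f$ and $e_1$ are Lipschitz and $e_2$ and $e_3$ are integrable. Hence $|t_4|\ls hW\ls h\sqrt\rho$.

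For $t_5$, the product $(Y_1-Y_2)(Y_2-Y_3)(Y_3-Y_1)$ is a Vandermonde determinant. Its conditional mean, multiplied by $f(x_1)f(x_2)f(x_3)$, is the determinant with rows $(f,e_1,e_2)(x_i)$. Subtracting the first row from the second bounds this determinant by $C\|x_1-x_2\|(f+|e_1|+e_2)(x_1)$. The change of variables thus gains a factor $h$, and $|t_5|\ls hW\ls h\sqrt\rho$. Altogether,
\begin{equation}\label{eq:Gamma}
|\Gamma_1|+|\Gamma_2|\ls n^{-1/2}+h\sqrt\rho.
\end{equation}

\bigskip\noindent\emph{Diagrams of size four.}
Let $p>4$. Trees have value $O(1/n)$ by Lemma \ref{lem:diagram}(c). If $\mathsf c\ge1$ and there is a leg, we use the bound $|a(z)|\ls h\gamma\bar y$, which holds in the original model. The value is then $O(\lambda h\eta^2)=O(h\rho)$. If there is no leg and $(\mathsf t,\mathsf c)=(2,2)$, then $W=n(\beta\gamma)^2\ls1/n$. Only the four-cycle and the quadruple edge remain. Put
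\[
t_6:=n^4\E[b_{12}b_{23}b_{34}b_{41}],\qquad t_7:=\tfrac12n^2\E[b_{12}^4].
\]
There are $3\binom n4$ four-cycles. Each arises $24$ times in $\kappa_{40}$, and $16$ times in each of $\kappa_{21}$ and $\kappa_{02}$. Each quadruple edge arises once in each of these cumulants. Hence, up to $O(n^{-1}+h\rho)$,
\begin{equation}\label{eq:k4}
\kappa_{40}=3t_6+t_7,\qquad\kappa_{21}=\kappa_{02}=2t_6+t_7.
\end{equation}

If $Y_1,\dots,Y_4$ are independent draws from the law of $Y$ given $X=x$, then
\begin{gather*}
\E[(Y_1-Y_2)(Y_2-Y_3)(Y_3-Y_4)(Y_4-Y_1)]=2\mu_2(x)^2,\\
\E[(Y_1-Y_2)^4]=2\mu_4(x)+6\mu_2(x)^2.
\end{gather*}
Replace $b$ by $\widetilde u$ in $t_6$ and $t_7$, and change variables. The functions $e_0,\dots,e_4$ are bounded and integrable, so continuity of translation in $L^1$ and dominated convergence give
\begin{align*}
t_6&=(2+o(1))\,n^4\beta^4h^{3d}\,\E[\mu_2(X)^2f(X)^3]\int(\dot K*\dot K)^2,\\
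t_7&=(1+o(1))\,n^2\beta^4h^d\,\E\big[(\mu_4(X)+3\mu_2(X)^2)f(X)\big]\int\dot K^4.
\end{align*}
Since $n^2\beta^2h^d\delta^2=(2+o(1))\lambda$, it follows that
\begin{equation}\label{eq:t67}
t_6=8\Lambda_1+o(\rho),\qquad t_7=12\Lambda_2+o(\rho).
\end{equation}

\bigskip\noindent\emph{The expansions.}
At $(s,v)=(0,1)$, differentiation gives
\begin{align*}
\mathcal A_1\Phi(x\sqrt v-s)&=\phi(x)\Big[-\frac{\kappa_{30}}6(x^2-1)+\frac{\kappa_{11}}2x^2\Big],\\
\mathcal A_2\Phi(x\sqrt v-s)&=\phi(x)\Big[-\frac{\kappa_{40}}{24}(x^3-3x)+\frac{\kappa_{21}}4(x^3-x)-\frac{\kappa_{02}}8(x^3+x)\Big].
\end{align*}
For $\widehat\vartheta=\omega$, the same formulas hold with $\kappa_{11}=\kappa_{21}=\kappa_{02}=0$. In both cases $\mm=1+O(1/n)$.

If $p>4$, Theorem \ref{thm:main} gives $\sup|F-G_4|=o(\rho)$. By \eqref{eq:Gamma}, the term $\mathcal A_1^2/2$ in $G_4$ contributes $O(n^{-1}+h^2\rho)$. Evaluating the $\mathcal A_1$ and $\mathcal A_2$ terms at $(0,1)$ instead of $(\bb,\mm)$ costs $O(n^{-1}+|\bb|(n^{-1/2}+h\sqrt\rho+\rho))$. All these errors are of the form $\mathcal E_n$. Inserting \eqref{eq:k3}, \eqref{eq:k4}, and \eqref{eq:t67} yields the stated expansions.

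If $p>3$, Theorem \ref{thm:main} gives $\sup|F-G_3|=O(\rho)+o(N^{-1/2})$. Evaluating the $\mathcal A_1$ term at $(0,1)$ costs $O(n^{-1}+|\bb|\sqrt\rho)=O(\rho+\bb^2)$, and \eqref{eq:k3} completes the proof.\qed

\section{Auxiliary Lemma}\label{app:aux}

\begin{lem}\label{lem:aux}
(a) For every $l$ there is a constant $C_l$ such that, for all $n$ and all $\nu\in\R^n$,
\[
\int_{\R^n}|(\nu'\nabla)^l\zeta^{\otimes n}|\le C_l\|\nu\|^l.
\]
(b) Let $L\ge1$, let $E\subset[-L,L]$ have Lebesgue measure $|E|>0$, and let $Q$ be a real polynomial of degree at most $m$. Then, for every $l\ge0$,
\[
\sup_{[-L,L]}|Q^{(l)}|\le C_m(L/|E|)^m\sup_E|Q|.
\]
\end{lem}

\begin{proof}
(a) The function $\sqrt\zeta$ is even, smooth, and compactly supported, and it has $L^2$ norm one. The squared modulus of its unitary Fourier transform is therefore a symmetric probability density with finite moments of all orders. Let $\upsilon_1,\dots,\upsilon_n$ be i.i.d.\ with this density. By Plancherel's theorem and the Marcinkiewicz--Zygmund inequality,
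\[
\big\|(\nu'\nabla)^i(\sqrt\zeta)^{\otimes n}\big\|_2^2=\E\Big[\Big(\sum_j\nu_j\upsilon_j\Big)^{2i}\Big]\le C_i\|\nu\|^{2i}.
\]
Now apply the Leibniz rule to $\zeta^{\otimes n}=((\sqrt\zeta)^{\otimes n})^2$, followed by the Cauchy--Schwarz inequality.

(b) Remez's inequality gives $\sup_{[-L,L]}|Q|\le(8L/|E|)^m\sup_E|Q|$. Markov's inequality for polynomials gives $\sup_{[-L,L]}|Q'|\le(m^2/L)\sup_{[-L,L]}|Q|$. See \citet[Section 5.1]{BE} for both. Iterating the second bound completes the proof.
\end{proof}

\end{document}
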